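\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\area}{area}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\en}[1]{\|#1\|_{\mathcal{L}}}

\begin{document}

\title{A sharp error bound for all fixed-rank local minimizers\\
of symmetric generalized Lyapunov equations\\ with semidefinite right-hand side}
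\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $M$ be symmetric positive definite of order $n$, and let $C$ be positive semidefinite of rank $m$. Riemannian methods for $AXM+MXA=C$ locally minimize the energy norm of the error over positive semidefinite matrices of rank $p$. This problem has non-global local minimizers, and the existing convergence theory does not bound their error. We prove that the error of every second-order stationary point is at most $(\kappa+1)/(2\sqrt{\kappa})$ times the error of the best matrix of the same rank, where $\kappa$ is the ratio of the extreme eigenvalues of the pencil $(A,M)$. No extra rank and no restriction on $\kappa$ are needed. The constant is best possible for every $A$, $M$ and $p<n$. Any bound of this kind can fail if only the solution, and not $C$, is semidefinite. We also bound the residual by the neglected eigenvalues of the solution, with a constant free of $\kappa$. For $M=I$, an increasing rank method whose inner solves return second-order stationary points exceeds the lowest rank that meets its residual tolerance by $O(m\log^2\kappa)$, and this order is attained for $m\ge2$. The error bound extends to symmetric Lyapunov-plus-positive equations, with a modified constant, and to $\mathcal{H}_2$ reduction within the class of state-space-symmetric systems.

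\medskip
\noindent{\small\textbf{Keywords:} Generalized Lyapunov equations, Riemannian optimization, Low-rank approximation, Quasi-optimality, Increasing rank method}
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the low-rank solution of
\begin{equation}\label{eq:lyap}
\LL(X):=AXM+MXA=C,
\end{equation}
where $A,M\in\R^{n\times n}$ are symmetric positive definite and $C$ is symmetric positive semidefinite of rank $m\ge1$. Vandereycken and Vandewalle~\cite{VV10} proposed to approximate the solution $X^*$ by minimizing $\en{X^*-X}$ over positive semidefinite matrices of rank $p$, where $\en{E}^2=\tr(E^T\LL(E))$ defines the energy norm. Huang and Huang~\cite{HH23} pose this problem on the quotient manifold $\R_*^{n\times p}/\mathcal{O}_p$, solve it by a truncated Newton's method, and raise $p$ until the residual is small. In their experiments this method, called IRRLyap, returns lower ranks than Krylov and ADI solvers, and they recommend it when the lowest rank is wanted.

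The theory behind these methods gives convergence to a stationary point and a fast local rate. It does not say how good that point is. The problem is nonconvex, so two questions remain. How much worse than the best matrix of rank $p$ can a local minimizer be? How far from the lowest possible rank can the increasing rank method stop?

\subsection{Contributions}

Let $a$ and $b$ be the smallest and largest eigenvalues of the pencil $(A,M)$, and let $\kappa=b/a$. Our main result, Theorem~\ref{thm:main}, answers the first question. Every second-order stationary point $X$ at rank $p$, and hence every local minimizer, satisfies
\begin{equation}\label{eq:headline}
\en{X^*-X}\le\max\left\{1,\ \frac{\kappa+1}{2\sqrt\kappa}\sqrt{\frac rp}\right\}\min_{\rank Z\le r}\en{X^*-Z},\qquad 1\le r\le p.
\end{equation}
The factor is best possible for all $\kappa$, $r$ and $p$. For $r=p$ it is best possible for each individual pair $(A,M)$ with $n>p$ (Theorem~\ref{thm:sharp}). The hypothesis $C\succeq0$ is essential: there is an equation with a semidefinite solution of rank two and a local minimizer of rank two that does not solve it (Proposition~\ref{prop:indef}).

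Theorem~\ref{thm:res} gives a companion bound in which $\kappa$ does not appear. At the same points, the residual $R=C-\LL(X)$ is semidefinite and $\lambda_j(R)\le4\|A\|_2\|M\|_2\,\lambda_{p+j}(X^*)$ for all $j$. In the Frobenius norm this is, up to a factor of two, the standard residual bound for the truncated eigenvalue decomposition of $X^*$.

Theorems~\ref{thm:rank} and~\ref{thm:ranklower} answer the second question. If the inner solves of IRRLyap return second-order stationary points, then its final rank exceeds the lowest rank that meets the same residual tolerance by at most
\[
m\left\lceil\pi^{-2}\log(4\kappa)\log\big(2(\kappa+1)\kappa_M\big)\right\rceil,\qquad \kappa_M=\|M\|_2\|M^{-1}\|_2.
\]
For $M=I$, $m\ge2$ and large $\kappa$, an excess of order $m\log^2\kappa$ can occur even if every inner problem is solved globally.

Theorem~\ref{thm:main} is proved for a class of operators that includes the symmetric Lyapunov-plus-positive equations of bilinear control, and it allows inexact stationarity. It also bounds the error of every controllable local $\mathcal{H}_2$ minimizer among state-space-symmetric models, for any number of inputs (Theorem~\ref{thm:h2}).

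\subsection{Related Work}

\paragraph{Low-rank methods for Lyapunov equations.}
Riemannian energy minimization is developed in~\cite{VV10,HH23}, and in~\cite{BKR24} for equations with more terms. The decay of the eigenvalues of $X^*$ is well understood~\cite{BT17}. This shows that the global minimizer is accurate, but says nothing about other local minimizers. Kressner and Sirkovi\'c~\cite{KS15} showed that a locally optimal rank-one correction leaves a semidefinite residual, and Breiten and Ringh~\cite{BR19} extended this to Lyapunov-plus-positive equations. The lower bound in Lemma~\ref{lem:stat} is the rank $p$ form of their observation.

\paragraph{Landscapes of low-rank problems.}
Guarantees for general objectives require good conditioning or extra rank; see, e.g.,~\cite{BNS16,HLB20,Zha22,MZ26}. For a strongly convex objective with condition number $K$ and a minimizer of rank $r\le p$, Zhang~\cite{Zha22} proved that all second-order stationary points are global if $p>\frac14(K-1)^2r$. He also gave quadratic counterexamples with $p=r$ and $K=3$. Thus for general quadratics no bound like~\eqref{eq:headline} holds at $p=r$ once $K\ge3$. Ha, Liu and Barber~\cite{HLB20} showed that second-order stationary points are fixed points of projected gradient descent, which is the upper bound in Lemma~\ref{lem:stat}. They also showed that such points are as good as any matrix of rank $r$ when $p>K^2r$. The range in which the factor in~\eqref{eq:headline} equals one is therefore essentially known. What is new is the remaining range, above all $p=r$, where the sign structure of the equation takes the place of good conditioning.

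\paragraph{Model reduction.}
Benner and Breiten~\cite{BB14} related the energy norm to the $\mathcal{H}_2$ error of symmetric systems. For such systems with one input, the iterative rational Krylov algorithm (IRKA) converges locally to local $\mathcal{H}_2$ minimizers~\cite{FBG12}. The absence of a Hankel singular value bound for IRKA is noted in~\cite{BGM17}.

\subsection{Outline}

Section~\ref{sec:prelim} collects notation and two known results. Section~\ref{sec:problem} states the problem and the class of operators. The error bounds are proved in Section~\ref{sec:main}, and their sharpness is shown in Section~\ref{sec:sharp}. Section~\ref{sec:rank} treats the increasing rank algorithm, Section~\ref{sec:h2} treats model reduction, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

\paragraph{Notations.}
We write $\ip{X}{Z}=\tr(X^TZ)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $|v|$ is the Euclidean norm of a vector. The orthogonal group is $\mathcal{O}_p$, and $\R_*^{n\times p}$ is the set of matrices of full column rank. The eigenvalues of a symmetric matrix $D$ are $\lambda_1(D)\ge\lambda_2(D)\ge\cdots$. Its positive and negative parts are defined by $D=D_+-D_-$, $D_\pm\succeq0$ and $D_+D_-=0$. Logarithms are natural.

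\paragraph{The CS decomposition.}
Let $r\le p$ and $O\in\mathcal{O}_{r+p}$. By~\cite[Theorem~I.5.1]{SS90}, there are $O_1,O_3\in\mathcal{O}_r$, $O_2,O_4\in\mathcal{O}_p$, and matrices $\Gamma=\diag(c_k)$, $\Sigma=\diag(s_k)$ of order $r$ with $c_k^2+s_k^2=1$, such that
\begin{equation}\label{eq:cs}
O=\begin{bmatrix}O_1&0\\0&O_2\end{bmatrix}
\begin{bmatrix}\Gamma&-\Sigma&0\\ \Sigma&\Gamma&0\\0&0&I_{p-r}\end{bmatrix}
\begin{bmatrix}O_3&0\\0&O_4\end{bmatrix}^T.
\end{equation}

\paragraph{Zolotarev's bound.}
For $0<a\le b$ and $k\ge1$ there are $s_1,\dots,s_k>0$ such that
\begin{equation}\label{eq:zol}
\max_{a\le\omega\le b}\ \prod_{i=1}^k\left(\frac{\omega-s_i}{\omega+s_i}\right)^2\le4\exp\left(-\frac{\pi^2k}{\log(4b/a)}\right);
\end{equation}
see~\cite[Section~3]{BT17}.

\section{Problem Statement}\label{sec:problem}

We study equations $\LL(X)=C$ on symmetric matrices of the following type.

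\begin{assumption}\label{ass}
The right-hand side satisfies $C\succeq0$, and $\LL(X)=WXW-\Pi(X)$. Here $W\succ0$, and $\Pi$ is a self-adjoint linear map with $\Pi(X)\succeq0$ whenever $X\succeq0$. There are $0<\alpha\le\beta$ such that, for all symmetric $X$,
\[
\alpha\|W^{1/2}XW^{1/2}\|_F^2\le\en{X}^2:=\ip{X}{\LL(X)}\le\beta\|W^{1/2}XW^{1/2}\|_F^2 .
\]
We put $K=\beta/\alpha$.
\end{assumption}

The substitution
\begin{equation}\label{eq:cong}
X\mapsto W^{1/2}XW^{1/2},\qquad C\mapsto W^{-1/2}CW^{-1/2}
\end{equation}
reduces to the case $W=I$. It preserves ranks, the order $\succeq$, energy norms, $\alpha$ and $\beta$. In the same way, Equation~\eqref{eq:lyap} can be reduced to $M=I$ with $A$ diagonal, without changing $\kappa$.

Lemma~\ref{lem:smith} shows that~\eqref{eq:lyap} is of this type. It uses the transformation behind Smith's method~\cite{Smi68}.

\begin{lemma}\label{lem:smith}
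For every $s>0$, Equation~\eqref{eq:lyap} satisfies Assumption~\ref{ass} with $W=(A+sM)/\sqrt{2s}$. For $s=\sqrt{ab}$ one can take $K=(\kappa+1)/(2\sqrt\kappa)$. For $s=b$ one can take $\beta=1$.
\end{lemma}

\begin{proof}
We have $2s\LL(X)=(A+sM)X(A+sM)-(A-sM)X(A-sM)$. After~\eqref{eq:cong} the operator is $X-\Phi X\Phi$. The matrix $\Phi$ is symmetric with eigenvalues $(\omega-s)/(\omega+s)\in(-1,1)$, where $\omega$ runs over the eigenvalues of the pencil. Hence $\alpha=1-\|\Phi\|_2^2$ and $\beta=1+\|\Phi\|_2^2$ are admissible. If $s=\sqrt{ab}$, then $\|\Phi\|_2=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which gives the stated $K$. If $s=b$, then $\Phi\preceq0$, so $\ip{X}{\Phi X\Phi}\ge0$.
\end{proof}

The same $W$ serves for the Lyapunov-plus-positive operator $AXM+MXA-\sum_jN_jXN_j$ with symmetric $N_j$. Suppose that $|\ip{X}{\sum_jN_jXN_j}|\le\rho\ip{X}{AXM+MXA}$ for all symmetric $X$, with $\rho<1$. Then the extra terms can be added to $\Pi$, and Assumption~\ref{ass} holds for $C\succeq0$ with $K=\frac{1+\rho}{1-\rho}\cdot\frac{\kappa+1}{2\sqrt\kappa}$.

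Let $X^*=\LL^{-1}(C)$. For $1\le p\le n$, the fixed-rank problem is
\begin{equation}\label{eq:prob}
\min_{Y\in\R^{n\times p}}f(Y):=\en{X^*-YY^T}^2 .
\end{equation}
For~\eqref{eq:lyap}, $f$ is twice the cost function of~\cite{VV10,HH23} plus a constant. Throughout, $X=YY^T$, $R=C-\LL(X)$ is its residual, and $Q$ is the orthogonal projector onto $\ker X$. With $F=Y\Delta^T+\Delta Y^T$,
\[
f(Y+\Delta)=f(Y)-2\ip{R}{F}+\en{F}^2-2\ip{R}{\Delta\Delta^T}+O(\|\Delta\|_F^3).
\]

\begin{definition}\label{def:sosp}
The matrix $X=YY^T$, $Y\in\R^{n\times p}$, is a \emph{second-order stationary point at rank $p$} if
\begin{equation}\label{eq:sosp}
RY=0\quad\text{and}\quad 2\ip{R}{\Delta\Delta^T}\le\en{Y\Delta^T+\Delta Y^T}^2\quad\text{for all }\Delta\in\R^{n\times p}.
\end{equation}
\end{definition}

Every local minimizer satisfies~\eqref{eq:sosp}, and the conditions are invariant under~\eqref{eq:cong}. The map $Y\mapsto YY^T$ is a submersion from $\R_*^{n\times p}$ onto the manifold of semidefinite matrices of rank $p$. So for $Y$ of full rank,~\eqref{eq:sosp} says that the Riemannian gradient vanishes and the Riemannian Hessian is semidefinite. This holds for any metric, on the embedded manifold of~\cite{VV10} and on the quotient of~\cite{HH23}. The term \emph{strict local minimizer} refers to these manifolds.

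We compare these points with the best approximation, whose error is
\[
e_r=\min\{\en{X^*-Z}:\ Z=Z^T,\ \rank Z\le r\}.
\]

\begin{lemma}\label{lem:psd}
Under Assumption~\ref{ass}, the minimum $e_r$ is attained at some $Z\succeq0$. For Equation~\eqref{eq:lyap}, it does not change if nonsymmetric $Z$ are admitted.
\end{lemma}

\begin{proof}
Let $W=I$. For symmetric $Z$ we have $\ip{Z_+}{Z_-}=0$, and so
\[
\en{X^*-Z}^2=\en{X^*-Z_+}^2+2\ip{C+\Pi(Z_+)}{Z_-}+\en{Z_-}^2\ge\en{X^*-Z_+}^2 .
\]
For~\eqref{eq:lyap}, symmetric and skew-symmetric matrices are orthogonal in the energy inner product. Hence replacing $Z$ by $(Z+Z^T)/2$ does not increase the error. The quadratic form of $(Z+Z^T)/2$ vanishes on $\ker Z$, so its positive part has rank at most $r$.
\end{proof}

\section{Quasi-Optimality of Second-Order Stationary Points}\label{sec:main}

\subsection{Auxiliary Results}

Lemma~\ref{lem:stat} extracts from~\eqref{eq:sosp} the only information that we use.

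\begin{lemma}\label{lem:stat}
Let Assumption~\ref{ass} hold with $W=I$. Then $QRQ\succeq0$ for every $X\succeq0$. If $X$ is a second-order stationary point at rank $p$, then
\begin{equation}\label{eq:sandwich}
0\preceq R\preceq\beta\lambda_p(X)\,Q .
\end{equation}
\end{lemma}

\begin{proof}
Since $QXQ=0$, we have $QRQ=Q(C+\Pi(X))Q\succeq0$. If $RY=0$, then $R=QRQ$. Choose a unit vector $v\in\R^p$ such that $y=Yv$ has $|y|^2=\lambda_p(X)$. For a unit vector $u\in\ker X$, the choice $\Delta=uv^T$ in~\eqref{eq:sosp} gives $2u^TRu\le\beta\|yu^T+uy^T\|_F^2=2\beta\lambda_p(X)$.
\end{proof}

Lemma~\ref{lem:exchange} is the main tool, and it does not involve $\LL$. It says that a matrix $Z$ of rank at most $p$ can put mass outside the range of $X$ only by falling below $X$ elsewhere. It is important that the two parts of $Z-X$ enter as a product, since only the negative part will be controlled.

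\begin{lemma}\label{lem:exchange}
Let $X,Z\succeq0$ with $\rank X\le p$, $\rank Z\le r$ and $1\le r\le p\le n$. Then $D=Z-X$ satisfies
\[
\lambda_p(X)\tr(QZ)\le\sqrt{r/p}\ \|D_+\|_F\,\|D_-\|_F .
\]
\end{lemma}

\begin{proof}
We may assume that $\lambda:=\lambda_p(X)>0$. From $-X\preceq D\preceq Z$ we get $\rank D_+\le r$ and $\rank D_-\le p$. Write
\[
Z=UU^T,\quad D_+=GG^T,\quad X=YY^T,\quad D_-=HH^T,
\]
with $U,G\in\R^{n\times r}$ and $Y,H\in\R^{n\times p}$. Since $Z+D_-=D_++X$, there is $O\in\mathcal{O}_{r+p}$ with $[U\ \,H]=[G\ \,Y]\,O$. Apply~\eqref{eq:cs} and replace $G,Y,U,H$ by $GO_1,YO_2,UO_3,HO_4$. The columns of the new factors satisfy
\[
u_k=c_kg_k+s_ky_k,\quad h_k=-s_kg_k+c_ky_k\quad(k\le r),\qquad h_k=y_k\quad(r<k\le p).
\]
Also $|y_k|^2\ge\lambda$ for all $k$, because $Y^TY\succeq\lambda I$.

Fix $k\le r$. Since $Qy_k=0$, we have $|Qu_k|\le|g_k|$, and $|Qu_k|$ is at most the distance from $u_k$ to the line spanned by $y_k$. Let $\area(\cdot,\cdot)$ be the area of the parallelogram spanned by two vectors. Then
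\[
\sqrt\lambda\,|Qu_k|\le\area(y_k,u_k)=|c_k|\area(y_k,g_k)=\area(h_k,g_k)\le|h_k|\,|g_k| .
\]
Put $d_k=\min\{\lambda,|h_k|^2\}$ for $1\le k\le p$. The two bounds give $\lambda|Qu_k|^2\le|g_k|^2d_k$ for $k\le r$. For $k>r$ we have $d_k=\lambda$, which is the largest possible value. Therefore
\[
\sum_{k\le r}d_k^2\le\frac rp\sum_{k\le p}d_k^2\le\frac rp\sum_{k\le p}|h_k|^4\le\frac rp\|H^TH\|_F^2=\frac rp\|D_-\|_F^2 .
\]
Likewise $\sum_{k\le r}|g_k|^4\le\|D_+\|_F^2$. Since $\lambda\tr(QZ)=\sum_{k\le r}\lambda|Qu_k|^2\le\sum_{k\le r}|g_k|^2d_k$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The Error Bound}

To allow inexact solves, we measure the violation of~\eqref{eq:sandwich}. In the coordinates where $W=I$, define
\begin{equation}\label{eq:delta}
\delta(X)^2=\|R-QRQ\|_F^2+\big\|\big(QRQ-\beta\lambda_p(X)I\big)_+\big\|_F^2 .
\end{equation}
The first term is the tangential part of the residual, which measures the Riemannian gradient. Neither term involves $X^*$.

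\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $1\le r\le p\le n$, and put $\theta=\max\{1,K\sqrt{r/p}\}$. Every second-order stationary point $X$ at rank $p$ satisfies
\begin{equation}\label{eq:main}
\en{X^*-X}\le\theta\,e_r .
\end{equation}
More generally, every $X\succeq0$ of rank at most $p$ satisfies
\begin{equation}\label{eq:inexact}
\en{X^*-X}\le\theta\,e_r+(1+\theta)\,\delta(X)/\sqrt\alpha .
\end{equation}
For Equation~\eqref{eq:lyap} one can take $K=(\kappa+1)/(2\sqrt\kappa)$, which gives~\eqref{eq:headline}.
\end{theorem}

\begin{proof}
Let $W=I$. By Lemma~\ref{lem:stat}, $\delta$ vanishes at second-order stationary points, so it is enough to prove~\eqref{eq:inexact}. Put
\[
N=QRQ-\big(QRQ-\beta\lambda_p(X)I\big)_+,\qquad \widehat X=X+\LL^{-1}(N).
\]
If $\delta(X)=0$, these are simply $R$ and $X^*$. Since $QRQ\succeq0$, we have $0\preceq N\preceq\beta\lambda_p(X)Q$, and in particular $\ip{N}{X}=0$. Moreover $\|R-N\|_F=\delta(X)$, so
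\begin{equation}\label{eq:pert}
\en{X^*-\widehat X}\le\delta(X)/\sqrt\alpha .
\end{equation}
By Lemma~\ref{lem:psd} there is $Z\succeq0$ of rank at most $r$ with $\en{X^*-Z}=e_r$. Let $D=Z-X$.

We first bound $D_-$ by using it as a test matrix, as in the usual proof of the weak maximum principle. We have $\LL(\widehat X-Z)=N-\LL(D_+)+\LL(D_-)$ and $\ip{D_+}{D_-}=0$. Hence
\[
\ip{\LL(\widehat X-Z)}{D_-}=\ip{N+\Pi(D_+)}{D_-}+\en{D_-}^2\ge\en{D_-}^2 .
\]
The Cauchy--Schwarz inequality in the energy inner product now gives
\begin{equation}\label{eq:neg}
\alpha\|D_-\|_F^2\le\en{D_-}^2\le\en{\widehat X-Z}^2 .
\end{equation}

Next we bound the gain in passing from $X$ to $Z$. By Lemma~\ref{lem:exchange},
\[
\ip{N}{D}=\ip{N}{Z}\le\beta\lambda_p(X)\tr(QZ)\le\alpha\theta\,\|D_+\|_F\|D_-\|_F .
\]
Therefore
\begin{align*}
\en{\widehat X-X}^2-\en{\widehat X-Z}^2&=2\ip{N}{D}-\en{D}^2\\
&\le\alpha\left(2\theta\|D_+\|_F\|D_-\|_F-\|D_+\|_F^2-\|D_-\|_F^2\right)\\
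&\le\alpha(\theta^2-1)\|D_-\|_F^2 .
\end{align*}
Since $\theta\ge1$, this and~\eqref{eq:neg} yield $\en{\widehat X-X}\le\theta\en{\widehat X-Z}$. Using~\eqref{eq:pert} on both sides proves~\eqref{eq:inexact}. The last claim follows from Lemmas~\ref{lem:smith} and~\ref{lem:psd}.
\end{proof}

For $\kappa=1$, Theorem~\ref{thm:main} is the classical fact that semidefinite low-rank approximation in the Frobenius norm has no spurious local minimizers. Corollary~\ref{cor:frob} gives the bound in the two other norms commonly used for~\eqref{eq:lyap}.

\begin{corollary}\label{cor:frob}
Consider Equation~\eqref{eq:lyap} with $M=I$. Let $X$ be a second-order stationary point at rank $p$, and let $Z\in\R^{n\times n}$ have rank at most $p$. Then
\[
\|C-\LL(X)\|_F\le\frac{\kappa+1}{2}\|C-\LL(Z)\|_F,\qquad
\|X^*-X\|_F\le\frac{\kappa+1}{2}\|X^*-Z\|_F .
\]
For general $M$, the same holds in the norms $\|M^{-1/2}\cdot M^{-1/2}\|_F$ and $\|M^{1/2}\cdot M^{1/2}\|_F$, respectively.
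\end{corollary}

\begin{proof}
For $M=I$, the spectrum of $\LL$ lies in $[2a,2b]$. Passing to the energy norm and back therefore costs a factor $\sqrt\kappa$, and $K\sqrt\kappa=(\kappa+1)/2$. The general case follows by congruence.
\end{proof}

\subsection{A Residual Bound without the Condition Number}

Theorem~\ref{thm:res} compares the residual with the eigenvalues that a truncation of $X^*$ would discard.

\begin{theorem}\label{thm:res}
Let Assumption~\ref{ass} hold, and let $X$ be a second-order stationary point at rank $p$. Then $X\preceq X^*$, the residual is semidefinite of rank at most $n-p$, and
\[
\lambda_j(R)\le2\|W\|_2^2\,\lambda_{p+j}(X^*),\qquad1\le j\le n-p .
\]
For Equation~\eqref{eq:lyap}, the factor $2\|W\|_2^2$ can be replaced by $4\|A\|_2\|M\|_2$, and by $2\|A\|_2$ if $M=I$.
\end{theorem}

\begin{proof}
Let first $W=I$. For symmetric $D$, the positivity of $\Pi$ and then the definiteness of $\LL$ give
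\[
-\ip{D}{\Pi(D)}\le\ip{D_++D_-}{\Pi(D_++D_-)}\le\|D\|_F^2 .
\]
Hence $\beta=2$ is always admissible. Fix any admissible $\beta\ge1$.

If $\rank X<p$, then $R=0$ by~\eqref{eq:sandwich} and there is nothing to prove. Otherwise $R\succeq0$ has rank at most $n-p$. Let $E=X^*-X$. Then
\[
0\le\ip{R}{E_-}=-\ip{\Pi(E_+)}{E_-}-\en{E_-}^2,
\]
so $E\succeq0$. It follows that $E=R+\Pi(E)\succeq R$, and thus $X^*\succeq X+R/\beta$. By~\eqref{eq:sandwich}, the eigenvalues of $X+R/\beta$ in decreasing order are the $p$ nonzero eigenvalues of $X$ followed by the $n-p$ largest eigenvalues of $R/\beta$. Hence $\lambda_j(R)\le\beta\lambda_{p+j}(X^*)$.

For general $W$, use $\lambda_i(W^{1/2}SW^{1/2})\le\|W\|_2\lambda_i(S)$ for $S\succeq0$ on both sides. This gives $\lambda_j(R)\le\beta\|W\|_2^2\lambda_{p+j}(X^*)$. In Lemma~\ref{lem:smith}, the choice $s=\|A\|_2/\|M\|_2$ has $\|W\|_2^2\le2\|A\|_2\|M\|_2$. If $M=I$, the choice $s=b$ has $\beta=1$ and $\|W\|_2^2=2\|A\|_2$.
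\end{proof}

\section{Sharpness}\label{sec:sharp}

The remaining sections concern Equation~\eqref{eq:lyap}, with $K=(\kappa+1)/(2\sqrt\kappa)$. Lemma~\ref{lem:block} supplies the local minimizers used in our examples.

\begin{lemma}\label{lem:block}
Let $M=I$, $A=\diag(A_1,A_2)$, $C=\diag(C_1,C_2)$ and $X^*=\diag(S,X_2)$, where $S\succ0$ has order $p$. Suppose that
\begin{equation}\label{eq:block}
\ip{N}{C_2NS^{-1}}<\ip{N}{A_2N+NA_1}\qquad\text{for all }N\in\R^{(n-p)\times p},\ N\ne0 .
\end{equation}
Then $\diag(S,0)$ is a strict local minimizer at rank $p$. If $A=\diag(a_i)$ and $X^*=\diag(x_i)$, then~\eqref{eq:block} reads $2a_jx_j<(a_i+a_j)x_i$ for all $i\le p<j$.
\end{lemma}

\begin{proof}
For $Y=[S^{1/2};\,0]$ we have $R=\diag(0,C_2)$, so $RY=0$. For $\Delta=[\Delta_1;\,\Delta_2]$, put $N=\Delta_2S^{1/2}$ and $F_1=S^{1/2}\Delta_1^T+\Delta_1S^{1/2}$. The quadratic term of $f(Y+\Delta)$ equals
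\[
\ip{F_1}{A_1F_1+F_1A_1}+2\ip{N}{A_2N+NA_1-C_2NS^{-1}} .
\]
It is positive unless $Y\Delta^T+\Delta Y^T=0$. Hence the Riemannian Hessian is positive definite.
\end{proof}

\begin{theorem}\label{thm:sharp}
The following statements hold even if only strict local minimizers are considered.
\begin{enumerate}
\item[1.] Fix any $A,M\succ0$ and $1\le p<n$. As $C\succeq0$ varies, the factor $K$ in~\eqref{eq:main} with $r=p$ cannot be decreased, and neither can the two factors in Corollary~\ref{cor:frob}.
\item[2.] Fix any $\kappa\ge1$ and $1\le r\le p$. As $n$, $A$ and $C\succeq0$ vary, the factor in~\eqref{eq:headline} cannot be decreased.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $M=I$ and $A=\diag(a_i)$. Every diagonal $X^*\succeq0$ then has $C\succeq0$.

For the first part, order the eigenvalues so that $\{a_1,a_n\}=\{a,b\}$. Let $x_1=1$, $x_2=\dots=x_p=\kappa$ and $0<x_n<(a+b)/(2a_n)$, and let all other $x_i$ be zero. By Lemma~\ref{lem:block}, deleting $x_n$ from $X^*$ gives a strict local minimizer $X$. Deleting $x_1$ gives a matrix $Z$ of rank $p$. As $x_n$ tends to its upper bound,
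\[
\frac{\en{X^*-X}}{\en{X^*-Z}}=x_n\sqrt{\frac{a_n}{a_1}}\ \longrightarrow\ \frac{a+b}{2\sqrt{ab}}=K .
\]
The ratio of the residuals is $a_nx_n/a_1$, which tends to $(\kappa+1)/2$ if $a_1=a$. The ratio of the Frobenius errors is $x_n$, which tends to $(\kappa+1)/2$ if $a_1=b$.

For the second part, take $A=\diag(aI_p,bI_r)$ and $X^*=\diag(I_p,xI_r)$ with $0<x<(a+b)/(2b)$. Then $X=\diag(I_p,0)$ is a strict local minimizer. Its error is $x\sqrt{\kappa r/p}$ times that of $\diag(0,xI_r)$, and this ratio tends to $K\sqrt{r/p}$. To see that no factor below one is possible, take $A=\diag(aI_{p+q},b)$ and $X^*=\diag(I_p,\frac12I_q,0)$. The strict local minimizer $X=\diag(I_p,0,0)$ has $\en{X^*-X}/\en{X^*}\to1$ as $q\to\infty$, and $e_r\le\en{X^*}$.
\end{proof}

Proposition~\ref{prop:indef} shows that the Lyapunov structure alone does not imply Theorem~\ref{thm:main}: the hypothesis $C\succeq0$ cannot be weakened to $X^*\succeq0$.

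\begin{proposition}\label{prop:indef}
There are $A\succ0$ of order four and $X^*\succeq0$ of rank two such that Problem~\eqref{eq:prob}, with $M=I$ and $p=2$, has a local minimizer $Y$ of full rank with $f(Y)>0$.
\end{proposition}

\begin{proof}
Let $\eta=1/400$ and $t\ge1$. Put $A=\diag(a_i)=\diag(t^2,t^2,1,1)$ and $D=\diag(d_i)=\diag(1/t,\eta/t,1,\eta)$. Write $X=D^{1/2}GD^{1/2}$, and let $X^*$ correspond to the semidefinite matrix of rank two
\[
G^*=\begin{bmatrix}S&I\\I&S^{-1}\end{bmatrix},\qquad S=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad S^{-1}=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.
\]
Then $f=\sum_{i,j}w_{ij}(G_{ij}-G^*_{ij})^2$ with $w_{ij}=(a_i+a_j)d_id_j$. On both diagonal blocks the weights are $2\left[\begin{smallmatrix}1&\eta\\ \eta&\eta^2\end{smallmatrix}\right]$. On the off-diagonal blocks they are at least $\eta^2t$.

Let $\mathcal{G}_t$ be the set of $G\succeq0$ of rank at most two with $f\le32\eta$. These sets are compact and uniformly bounded, and on them $G_{11}\ge0.8$ and $G_{33}\ge1.8$. Consider any limit of elements of $\mathcal{G}_t$ as $t\to\infty$. Its off-diagonal block is $I$, so it has rank two and its diagonal blocks are inverse to each other. It has $G_{12}\ne0$, since otherwise $G_{11}G_{33}=1$. Hence, for large $t$, every element of $\mathcal{G}_t$ has rank two and $G_{12}\ne0$.

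Changing the signs of rows and columns $2$ and $4$ of $G^*$ gives a matrix with $G_{12}=-1$ and $f=32\eta$. So for large $t$ the set $\mathcal{G}_t\cap\{G_{12}<0\}$ is nonempty and compact, and it does not contain $G^*$. A minimizer of $f$ on this set is a local minimizer of~\eqref{eq:prob}, since all nearby points lie in this set or have $f>32\eta$.
\end{proof}

\section{Increasing Rank Algorithm}\label{sec:rank}

\subsection{Algorithm Statement}

Algorithm~\ref{alg} is the outer loop of IRRLyap~\cite{HH23} with rank increment one. We place no condition on the inner method or its initial iterates, but we do require second-order stationarity of its output. This is more than the first-order stationarity proved in~\cite{HH23}. Some such requirement is needed, since saddle points can be arbitrarily poor already for $A=M=I$.

\begin{algorithm}[htbp]
\caption{Increasing rank method}\label{alg}
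\begin{algorithmic}[1]
\REQUIRE $A,M\succ0$, $C\succeq0$ and a tolerance $\tau>0$;
\FOR{$p=1,2,\dots,n$}
\STATE Compute a second-order stationary point $X_p$ at rank $p$;
\STATE If $\|C-\LL(X_p)\|_F\le\tau\|C\|_F$, return $X_p$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm always returns, since the residual of $X_n$ is zero by~\eqref{eq:sandwich}. The lowest rank that any method could return is
\[
r_*(\tau)=\min\{\rank Z:\ Z\in\R^{n\times n},\ \|C-\LL(Z)\|_F\le\tau\|C\|_F\}.
\]

\subsection{Rank Analysis}

The factor $K$ is large for fine discretizations. Theorem~\ref{thm:rank} shows that its cost in rank is only polylogarithmic. For $t\ge1$, put
\[
k(t)=\left\lceil\pi^{-2}\log(4\kappa)\log(4t)\right\rceil .
\]

\begin{theorem}\label{thm:rank}
Consider Equation~\eqref{eq:lyap} with $C\succeq0$ of rank $m$.
\begin{enumerate}
\item[1.] If $p\ge r+m\,k(K)$, then every second-order stationary point $X$ at rank $p$ satisfies $\en{X^*-X}\le e_r$.
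\item[2.] Algorithm~\ref{alg} stops with $p\le r_*(\tau)+m\,k\big(\tfrac{\kappa+1}{2}\kappa_M\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Transform to $M=I$. We use the ADI argument that also underlies~\cite{BT17}. With $\Phi_s=(A-sI)(A+sI)^{-1}$, the identity in the proof of Lemma~\ref{lem:smith} gives
\[
X^*=2s(A+sI)^{-1}C(A+sI)^{-1}+\Phi_sX^*\Phi_s .
\]
Iterate this with the $k=k(t)$ shifts of~\eqref{eq:zol}. We obtain $X^*=Z_0+\Phi X^*\Phi$, where $\rank Z_0\le mk$, $\Phi=\prod_i\Phi_{s_i}$ and $\|\Phi\|_2^2\le1/t$. If $\rank Z\le r$, then $Z'=Z_0+\Phi Z\Phi$ has rank at most $r+mk$, and $X^*-Z'=\Phi(X^*-Z)\Phi$. Since $\Phi$ is a function of $A$,
\[
\en{X^*-Z'}\le\frac1t\en{X^*-Z},\qquad\|C-\LL(Z')\|_F\le\frac1t\|C-\LL(Z)\|_F .
\]
With $t=K$ this gives $Ke_p\le e_r$, and Theorem~\ref{thm:main} proves the first part. For the second part, let $Z$ attain $r_*(\tau)$ and apply Corollary~\ref{cor:frob} with the competitor $Z'$. Passing to the coordinates with $M=I$ and back costs a factor $\kappa_M$. Hence $t=\frac{\kappa+1}{2}\kappa_M$ makes the residual of $X_p$ no larger than that of $Z$.
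\end{proof}

Exact inner solves are not essential. Suppose that $\delta(X)\le\|R\|_F/(2(1+K)\sqrt K)$ in the coordinates of~\eqref{eq:delta}, with $s=\sqrt{ab}$. Since $\|R\|_F\le\sqrt\beta\en{X^*-X}$, inequality~\eqref{eq:inexact} gives $\en{X^*-X}\le2Ke_p$. For points that pass this test, Theorem~\ref{thm:rank} therefore holds with the arguments of $k$ doubled.

Theorem~\ref{thm:ranklower} shows that both parts of Theorem~\ref{thm:rank} have the right order. We have not optimized its constants.

\begin{theorem}\label{thm:ranklower}
Let $m\ge2$ and $\kappa\ge e^{8\pi}$, and put $q=\lfloor m/2\rfloor$ and $d=\lfloor\log^2\kappa/(64\pi^2)\rfloor$. For each of the following statements there is an equation~\eqref{eq:lyap} with $M=I$, condition number $\kappa$, and $C\succeq0$ of rank $2q\le m$ for which it holds.
\begin{enumerate}
\item[1.] Some strict local minimizer $X$ at rank $qd$ has $\en{X^*-X}>e_q$.
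\item[2.] For some $\tau$ with $r_*(\tau)\le q$, Algorithm~\ref{alg} stops with $p>qd/2$ if every $X_p$ is a global minimizer of~\eqref{eq:prob}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=8\pi^2/\log\kappa\le\pi$. For $1\le i\le d$, put $\omega_i=e^{h(i-1)}\in[1,\kappa^{1/8}]$ and $c_i=\sqrt{2\omega_i}$, and let $\Omega=\diag(\omega_i)$. The solution of $\Omega T+T\Omega=cc^T$ is the Toeplitz matrix $T_{ij}=\sech(h(i-j)/2)$. By Poisson summation, its symbol satisfies, for $|\vartheta|\le\pi$,
\[
\sum_{j\in\mathbb{Z}}\sech(hj/2)\,e^{\mathrm{i}j\vartheta}=\frac{2\pi}{h}\sum_{l\in\mathbb{Z}}\sech\frac{\pi(\vartheta+2\pi l)}{h}\ge e^{-\pi^2/h}=\kappa^{-1/8}=:\nu .
\]
Hence $T\succeq\nu I$. For a parameter $x>0$, define
\[
A=\diag(I_q\otimes\Omega,\ \kappa I_q),\quad X^*=\diag(I_q\otimes T,\ xI_q),\quad C=\diag(I_q\otimes cc^T,\ 2\kappa xI_q).
\]
The matrix $Z=\diag(0,xI_q)$ has rank $q$. Since $8d<(\log\kappa)^2/32\le\kappa^{1/4}$,
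\begin{equation}\label{eq:comp}
\en{X^*-Z}\le\|C-\LL(Z)\|_F=\sqrt q\,|c|^2\le2d\sqrt q\,\kappa^{1/8}<\tfrac14\sqrt q\,\kappa^{3/8}.
\end{equation}

For the first part, take $x=\nu/2$. The left side of~\eqref{eq:block} is at most $\kappa\|N\|_F^2$, and the right side is at least $(\kappa+1)\|N\|_F^2$. So $\diag(I_q\otimes T,0)$ is a strict local minimizer. Its error is $x\sqrt{2\kappa q}=\sqrt{q/2}\,\kappa^{3/8}$, which exceeds $e_q$ by~\eqref{eq:comp}.

For the second part, take $x=\nu/(4\sqrt\kappa)$ and $\tau=\|C-\LL(Z)\|_F/\|C\|_F$. Let $X$ be a global minimizer at rank $p\le qd/2$. Its error is $e_p$ by Lemma~\ref{lem:psd}. We first show that $\lambda_p(X)\ge2x$.

By the Eckart--Young theorem, $e_{p-1}^2\ge2\sum_{i\ge p}\lambda_i(X^*)^2\ge qd\nu^2$. Let $\sum_i\epsilon_iw_iw_i^T$ be an eigenvalue decomposition of the error of a best approximation of rank $p-1$. Its $n\le2qd$ terms are orthogonal in the energy inner product. Moving the term of largest energy into the approximation shows that
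\[
e_{p-1}^2-e_p^2\ge e_{p-1}^2/n\ge\nu^2/2 .
\]
On the other hand, $RX=0$, so deleting the $p$-th eigenvalue of $X$ increases its squared error by at most $2\kappa\lambda_p(X)^2$. Thus $2\kappa\lambda_p(X)^2\ge\nu^2/2$, that is, $\lambda_p(X)\ge2x$.

Let $J$ consist of the last $q$ columns of $I_n$. By Theorem~\ref{thm:res}, $2x(I-Q)\preceq X\preceq X^*$. As $J^TX^*J=xI$, this gives $J^TQJ\succeq\frac12I$. Moreover $R=QRQ=QCQ\succeq2\kappa x\,QJJ^TQ$, so $R$ has $q$ eigenvalues that are at least $\kappa x=\frac14\kappa^{3/8}$. By~\eqref{eq:comp}, $\|R\|_F>\tau\|C\|_F$, and the algorithm does not stop at this $p$.
\end{proof}

\section{Application to Model Reduction}\label{sec:h2}

Let $M=I$ and $C=BB^T$. The state-space-symmetric system $(A,B)$ has impulse response $g(t)=B^Te^{-tA}B$ and Hankel singular values $\sigma_i=\lambda_i(X^*)$. A symmetric model of order $p$ is a pair $(\Lambda,\hat B)$ with $\Lambda\succ0$ of order $p$, and it has impulse response $\hat g(t)=\hat B^Te^{-t\Lambda}\hat B$. Its squared $\mathcal{H}_2$ error is
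\[
\mathcal{J}(\Lambda,\hat B)=\int_0^\infty\|g(t)-\hat g(t)\|_F^2\,dt=\en{X^*}^2-2\ip{U}{B\hat B^T}+\ip{S}{\hat B\hat B^T},
\]
where $AU+U\Lambda=B\hat B^T$ and $\Lambda S+S\Lambda=\hat B\hat B^T$. The model is controllable if $S\succ0$.

\begin{theorem}\label{thm:h2}
Let $(\Lambda,\hat B)$ be a controllable local minimizer of $\mathcal{J}$ among symmetric models of order $p\le n$. Let $\mathcal{J}_p^*$ be the infimum of $\mathcal{J}$ over all symmetric models of order at most $p$. Then
\[
\mathcal{J}(\Lambda,\hat B)\le K^2\mathcal{J}_p^*\qquad\text{and}\qquad\mathcal{J}(\Lambda,\hat B)\le2K^2\|A\|_2\sum_{i>p}\sigma_i^2 .
\]
\end{theorem}

\begin{proof}
The first two steps are the connection between $\mathcal{J}$ and the energy norm found in~\cite{BB14}; see also~\cite{BR19}. We include them for completeness.

Suppose that $(\Lambda,\hat B)=(V^TAV,V^TB)$ with $V^TV=I$. The number $\ip{U}{B\hat B^T}$ is the maximum of $2\ip{U'}{B\hat B^T}-\ip{U'}{AU'+U'\Lambda}$ over all $U'$. The choice $U'=VS$ gives
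\begin{equation}\label{eq:gal}
\mathcal{J}(V^TAV,V^TB)\le\en{X^*}^2-\ip{S}{\hat B\hat B^T}=\min_{S'}\en{X^*-VS'V^T}^2,
\end{equation}
with equality if $U=VS$. The minimum is attained at $S'=S$.

The gradients of $\mathcal{J}$ in $\Lambda$ and $\hat B$ are $2(U^TU-S^2)$ and $4(S\hat B-U^TB)$. At a controllable stationary model, $V=US^{-1}$ therefore satisfies $V^TV=I$ and $V^TB=\hat B$. Multiplying the equation for $U$ by $V^T$ and comparing with the equation for $S$ gives $V^TAV=\Lambda$. Hence
\begin{equation}\label{eq:h2eq}
\mathcal{J}(\Lambda,\hat B)=\en{X^*-VSV^T}^2 .
\end{equation}

Now take the given local minimizer, and let $Y=VS^{1/2}$. If $Y'$ is near $Y$, then $V'=Y'(Y'^TY')^{-1/2}$ is near $V$. By~\eqref{eq:gal} and~\eqref{eq:h2eq},
\[
f(Y')\ge\mathcal{J}(V'^TAV',V'^TB)\ge\mathcal{J}(\Lambda,\hat B)=f(Y).
\]
So $Y$ is a local minimizer of~\eqref{eq:prob}, and Theorem~\ref{thm:main} gives $\mathcal{J}(\Lambda,\hat B)\le K^2e_p^2$. Truncating $X^*$ gives $e_p^2\le2\|A\|_2\sum_{i>p}\sigma_i^2$, which proves the second bound.

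It remains to show that $e_p^2\le\mathcal{J}_p^*$. Diagonalizing $\Lambda$, we can write the response of any symmetric model of order at most $p$ as $\sum_{k\le p}w_kw_k^T\sqrt{2\mu_k}\,e^{-\mu_kt}$. The terms have nonnegative inner products in $L^2$, so $\sum_k|w_k|^4\le\|\hat g\|_{L^2}^2$. Along a minimizing sequence we may thus assume that each $w_k$ converges and each $\mu_k$ converges in $[0,\infty]$. Terms with $\mu_k\to0$ or $\mu_k\to\infty$ tend weakly to zero. By weak lower semicontinuity, $\mathcal{J}_p^*$ is attained. If the minimizing response is zero, then $\mathcal{J}_p^*=e_0^2\ge e_p^2$. Otherwise, restrict the minimizing model to its controllable subspace. The result is a controllable stationary model of order at most $p$, and~\eqref{eq:h2eq} gives $\mathcal{J}_p^*\ge e_p^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For $A,M\succ0$ and $C\succeq0$, the worst ratio between the energy error of a local minimizer and the best error at the same rank is exactly $(\kappa+1)/(2\sqrt\kappa)$. The ratio is finite for every $\kappa$ because the residual at a stationary point is semidefinite. For $M=I$ and $m\ge2$, the increasing rank method with second-order stationary inner solutions has a worst-case rank excess of order $m\log^2\kappa$, independently of the tolerance. It therefore returns a nearly lowest rank at high accuracy, though not always the lowest one. We have not determined the leading constant of this excess, and the results do not cover nonsymmetric $A$.

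\end{document}
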